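\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bx}{Box}

\begin{document}

\begin{abstract}
Local control barrier functions can be composed by taking their maximum when the network satisfies a small-gain condition. In this paper, we ask how much switching a hybrid controller needs in order to do without that condition. We consider certificates in which every mode of the controller carries its own local barrier functions, and we measure the exponential growth rate of their mode sequences. For linear networks of scalar subsystems with unconstrained inputs and gain matrix $G$, and for every co-B\"uchi specification that is robustly enforceable from an initial set with nonempty interior, the optimal rate lies between
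\[
H(G)=\inf_{r>0}\sum_i\log_2^+\frac{(Gr)_i}{r_i}
\qquad\text{and}\qquad(2\ln 2)\,H(G).
\]
Both constants, $1$ and $2\ln2$, are best possible. The upper bound extends to nonlinear networks with additive Lipschitz gains. For max-type gains, the corresponding quantity is the weight of a heaviest packing of cycles that violate the small-gain condition. For fully actuated scalar linear networks, the least number of modes that certifies boundedness is the permanent of $I+G$, up to a constant factor per subsystem. Two case studies exhibit networks that have a quadratic barrier function and yet need at least exponentially many modes.
\end{abstract}

\title[The Switching Cost of Compositional Barrier Functions]{The Switching Cost of Compositional Control Barrier Functions beyond the Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
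Control barrier functions certify temporal properties of control systems, but searching for them is expensive in high dimension. Compositional methods therefore search for one function per subsystem. Jagtap, Swikir, and Zamani \cite{JSZ} compose such functions by taking a rescaled maximum, which works when every cycle of interconnection gains is a contraction. They then let an automaton switch between the resulting decentralized controllers in order to enforce a co-B\"uchi specification.

Later work has extended the small-gain argument to stochastic networks \cite{ALZ1} and has required it only on the part of the gains that matters for safety \cite{WLJ}. For a single product set in continuous time, local and global invariance are known to be equivalent \cite{CD}. Another line of work adds the local functions under a dissipativity-type condition \cite{ALZ2,AZJ}. These results give conditions under which a composition is valid. They do not say what it costs to compose when the conditions fail.

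The architecture of \cite{JSZ} suggests a way to ask this. There, the automaton only follows the specification, and the small-gain condition is imposed in each mode separately. But switching can also help with the gains: a product set that has grown too large can be split, and the next mode can record which part contains the state. \emph{How much switching replaces the small-gain condition?} To our knowledge, this question has not been studied.

We answer it in terms of a quantity $H$, defined in \eqref{eq:H}, which is the value of a convex program in the gains. First, we consider nonlinear networks with additive Lipschitz gains. We show that every robustly enforceable co-B\"uchi specification can be certified compositionally at any switching rate above $(2\ln2)H\approx1.39H$ bits per step (Theorem~\ref{thm:sum}). For max-type gains, $H$ is a cycle-packing number, and the construction loses at most one bit per state dimension (Theorem~\ref{thm:max}). Second, for linear networks of scalar subsystems and initial sets with nonempty interior, no certificate has rate below $H$, whatever local barrier functions and local feedback laws it uses. Moreover, the factor $2\ln2$ cannot be reduced (Theorem~\ref{thm:main}). Third, when such a network is fully actuated, the number of modes needed to certify boundedness is a permanent, up to a constant factor per subsystem (Theorem~\ref{thm:per}).

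The closest earlier result is due to Weber, Rungger, and Reissig \cite{WRR}. For an abstraction on a uniform grid with side lengths $r_i$ and growth matrix $G$, they predict $\prod_i(1+(Gr)_i/r_i)$ successors per cell in the absence of disturbances. They minimize this number by convex programming and point out its relation to matrix scaling. Their count concerns one construction, and it can be exponential even under the small-gain condition. We optimize over all covers by product sets and obtain bounds that match down to the small-gain threshold. The lower bounds of \cite{DG} relate the size of an abstraction to a prescribed accuracy, whereas we prescribe none. Entropies and data rates of networks are studied in \cite{KD,Lib,TZ,YL}. The bound of \cite{Lib}, the total dimension times a dominant eigenvalue, corresponds in our setting to splitting all subsystems equally often. This can be worse than $H$ by a factor proportional to the number of subsystems (Remark~\ref{rem:uniform}).

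Several ingredients are borrowed. Subdividing boxes, sharing bits over time, and counting volumes are standard in data-rate theorems \cite{TM,NE}. The passage from robust enforceability to a finite game follows the idea of \cite{Liu}, with growth bounds as in \cite{RWR}. The new steps are a lower bound by weighted volumes, a randomized rounding that comes within $2\ln2$ of it, and a proof that this loss is unavoidable.

\section{Notation and Preliminaries}
\subsection{Notation}
We write $[1;N]=\{1,\dots,N\}$. Vector inequalities are componentwise, $\one$ is the all-ones vector, and $\|\cdot\|$ is the infinity norm. Lebesgue measure is $\vol$. The spectral radius and the permanent of a matrix $G$ are $\varrho(G)$ and $\per G$. The symbol $\log$ means $\log_2$, and $\log^+a=\log\max\{1,a\}$.

\subsection{Interconnected Control Systems}
An interconnected control system $\sys$ consists of $N$ subsystems
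\[
x_i(k+1)=f_i(x(k),u_i(k)),\qquad x_i(k)\in\R^{n_i},\quad u_i(k)\in U_i,
\]
where $x=[x_1;\dots;x_N]\in\R^n$ and $n=\sum_in_i$. The states $x_j$, $j\ne i$, are the internal inputs of subsystem $i$, and any output maps are absorbed into $f_i$. We write $f(x,u)$ for the overall transition function and $U=\prod_iU_i$. The admissible states form a set $X=\prod_iX_i$, where each $X_i\subset\R^{n_i}$ is a compact box. For $c\in\R^n$ and $s\in\R^N_{>0}$, let
\[
\Bx(c,s)=\{x\in\R^n\mid \|x_i-c_i\|\le s_i\text{ for all }i\}.
\]

\subsection{Class of Specifications}
Let $\A=(Q,q_0,\Pi,\delta,F)$ be a deterministic co-B\"uchi automaton over a finite alphabet $\Pi$. It accepts the words whose runs visit $F$ finitely often. Given a labeling $L:X\to\Pi$, a state sequence \emph{satisfies} $\A$ if it stays in $X$ and its sequence of labels is accepted. A \emph{task} consists of $\A$, $L$, and a nonempty initial set $X_0\subseteq X$. If $F=\emptyset$, the task is just to stay in $X$.

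\begin{definition}\label{def:robust}
Let $\pi$ be a policy, that is, a map from finite state sequences to $U$. An $\varepsilon$-run of $\pi$ is a sequence $z$ such that $z(0)$ is within $\varepsilon$ of a point of $X_0$ and
\[
\|z(k+1)-f(z(k),\pi(z(0),\dots,z(k)))\|\le\varepsilon\quad\text{for all }k.
\]
A task is robustly enforceable if, for some $\pi$ and $\varepsilon>0$, every sequence that stays within $\varepsilon$ of an $\varepsilon$-run of $\pi$ satisfies $\A$.
\end{definition}
The policy in this definition may be centralized and may use unbounded memory.

\subsection{Problem Definition}
\begin{problem}\label{prob}
Given $\sys$ and a robustly enforceable task, find the least switching rate of a hybrid controller whose correctness is certified by local barrier functions, without assuming a small-gain condition.
\end{problem}
The next section defines these certificates and their rate.

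\section{Switched Barrier Certificates}
\begin{definition}\label{def:cert}
Consider a finite set $M$ of modes, initial modes $M_0\subseteq M$, and successor sets $\Delta(m)\subseteq M$. For each $m\in M$ and $i\in[1;N]$, consider a local policy $\mathbf u_{i,m}:X_i\to U_i$ and Borel functions $\B_{i,m},\B^+_{i,m}:\R^{n_i}\to\R_{\ge0}$. Put
\[
P_{i,m}=\{\B_{i,m}\le1\},\quad P^+_{i,m}=\{\B^+_{i,m}\le1\},\quad P_m=\prod_iP_{i,m},\quad P_m^+=\prod_iP^+_{i,m}.
\]
These data form a (switched barrier) certificate $\Cert$ for a task if $\emptyset\neq P_m\subseteq X$ for all $m$ and the following conditions hold.
\begin{itemize}
\item[(C1)] For all $m$, $i$, and $x$,
\[
\max_j\B_{j,m}(x_j)\le1\quad\Longrightarrow\quad\B^+_{i,m}\big(f_i(x,\mathbf u_{i,m}(x_i))\big)\le1 .
\]
\item[(C2)] $X_0\subseteq\bigcup_{m\in M_0}P_m$, and $P^+_m\subseteq\bigcup_{m'\in\Delta(m)}P_{m'}$ for all $m$.
\item[(C3)] For every path $m_0\in M_0$, $m_{k+1}\in\Delta(m_k)$, every sequence with $x(k)\in P_{m_k}$ for all $k$ satisfies $\A$.
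\end{itemize}
\end{definition}
Only (C1) involves the dynamics, and it involves one subsystem at a time. Given the label sets $L(P_m)$, condition (C3) says that the product of the mode graph with $\A$ has no reachable cycle through $F$.

\begin{proposition}
Given a certificate, let a hybrid controller start in a mode $m_0\in M_0$ with $x(0)\in P_{m_0}$, apply $u_i(k)=\mathbf u_{i,m_k}(x_i(k))$, and move to any $m_{k+1}\in\Delta(m_k)$ with $x(k+1)\in P_{m_{k+1}}$. For every $x(0)\in X_0$, these choices are always possible and the run satisfies $\A$.
\end{proposition}
\begin{proof}
The initial mode exists by (C2). If $x(k)\in P_{m_k}$, then $x(k+1)\in P^+_{m_k}$ by (C1), and (C2) provides $m_{k+1}$. Now apply (C3).
\end{proof}

\begin{remark}
The compositional theorem of \cite{JSZ} yields a barrier function $\max_i\varphi_i^{-1}\circ\B_i$ whose $\epsilon_1$-sublevel set is invariant. This is a one-mode certificate for the corresponding avoidance task, with $\B_{i,m}=\B^+_{i,m}=\epsilon_1^{-1}\varphi_i^{-1}\circ\B_i$ on $X_i$. Definition~\ref{def:cert} also covers finite-memory controllers obtained from abstractions in which cells and one-step enclosures are product sets.
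\end{remark}

\begin{definition}
Let $\mathcal N_T$ be the number of paths with $T$ edges that start in $M_0$. The rate of $\Cert$ is $R(\Cert)=\limsup_{T\to\infty}\frac1T\log\mathcal N_T$. The optimal rate $R^*$ of a task is the infimum of the rates of its certificates.
\end{definition}
Thus $R(\Cert)$ is the number of bits per step needed to announce to the subsystems any mode sequence that the certificate allows. It also bounds the size of the certificate, since
\begin{equation}\label{eq:size}
2^{R(\Cert)}\le\max_m|\Delta(m)|\le|M|.
\end{equation}

\section{Formal Synthesis without the Small-Gain Condition}
The local barrier functions will have different centers in different modes. We therefore use incremental gains, as is usual for compositional abstractions \cite{SZ}.

\begin{assumption}\label{ass:gain}
For all $i$, $u_i\in U_i$, $r\in\R^N_{\ge0}$, and $x,x'\in X$ with $\|x_j-x_j'\|\le r_j$ for all $j$, one has
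\[
\|f_i(x,u_i)-f_i(x',u_i)\|\le\Gamma_i(r).
\]
The gains are either additive, $\Gamma(r)=Gr$ for a nonnegative matrix $G=(g_{ij})$, or of max-type, $\Gamma_i(r)=\max_j\gamma_{ij}r_j$ for numbers $\gamma_{ij}\ge0$.
\end{assumption}
No smallness is assumed. We measure the violation of the small-gain condition by
\begin{equation}\label{eq:H}
H(\Gamma)=\inf_{r\in\R^N_{>0}}\ \sum_{i=1}^Nn_i\log^+\frac{\Gamma_i(r)}{r_i},
\end{equation}
and we write $H(G)$ in the additive case. The objective is convex in the variables $\log r_i$.

\begin{lemma}\label{lem:H}
One has $\log^+\varrho(G)\le H(G)\le n\log^+\varrho(G)$. If all $n_i=1$ and all row and column sums of $G$ equal $\varrho$, then $H(G)=N\log^+\varrho$.
\end{lemma}
\begin{proof}
The inequalities follow from the Collatz--Wielandt formula $\varrho(G)=\inf_{r>0}\max_i(Gr)_i/r_i$. For the last claim, note that $\varrho(G)=\varrho$, and assume $\varrho>0$. The arithmetic-geometric mean inequality gives $(Gr)_i\ge\varrho\prod_jr_j^{g_{ij}/\varrho}$. Multiplying over $i$ gives $\prod_i(Gr)_i/r_i\ge\varrho^N$.
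\end{proof}

\subsection{Splitting Schedules}
The small-gain condition provides radii $s$ with $\Gamma(s)\le s$. We relax this by allowing every side of the $i$th local set to be cut into $d_i(t)$ pieces at time $t$.

\begin{definition}
A schedule consists of $T$-periodic sequences $s(t)\in\R^N_{>0}$ and $d(t)\in\N_{\ge1}^N$ such that
\begin{equation}\label{eq:sched}
\Gamma_i(s(t))\le d_i(t)\,s_i(t+1)\qquad\text{for all }i,t.
\end{equation}
Its cost is $\frac1T\sum_{t=0}^{T-1}\sum_in_i\log d_i(t)$.
\end{definition}

\begin{proposition}\label{prop:sched}
Let Assumption~\ref{ass:gain} hold. For every robustly enforceable task, $R^*$ is at most the cost of any schedule.
\end{proposition}
\begin{proof}
Let $\pi$ and $\varepsilon$ be as in Definition~\ref{def:robust}.

\emph{Step 1: covers.} By repeating the schedule, we may take $T$ arbitrarily large. Replace $s(t)$ by $2^{t/T}s(t)$ for $0\le t<T$, double $d(T-1)$, and extend periodically. This makes all inequalities \eqref{eq:sched} strict and raises the cost by $n/T$. It therefore suffices to treat schedules with strict inequalities.

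Choose $T$-periodic $a_i(t)$ with $\Gamma_i(s(t))<a_i(t)<d_i(t)s_i(t+1)$. Since $\Gamma$ is homogeneous, we may scale $s$ and $a$ so that their entries are at most $\varepsilon/2$. Pick $\eta>0$ with
\[
a_i(t)/d_i(t)+\eta\le s_i(t+1)\qquad\text{for all }i,t.
\]
For $y\in\R^n$, cut $\Bx(y,a(t))$ into $D(t)=\prod_id_i(t)^{n_i}$ boxes with radii $a_i(t)/d_i(t)$, and round their centers to the lattice $\eta\Z^n$. This gives a set $Z(y,t)$ of at most $D(t)$ lattice points, all within $\varepsilon$ of $y$, with
\begin{equation}\label{eq:cover}
\Bx(y,a(t))\subseteq\bigcup_{c'\in Z(y,t)}\Bx(c',s(t+1)).
\end{equation}
Let $Z_0$ consist of the lattice points within $\eta$ of a point of $X_0$. The boxes $\Bx(c,s(0))$, $c\in Z_0$, cover $X_0$.

\emph{Step 2: a finite game.} The positions are pairs $(c,t)$, with $c\in\eta\Z^n$ and $t$ taken modulo $T$. An opponent chooses an initial position in $Z_0\times\{0\}$. At $(c,t)$, the controller chooses $u\in U$, and the opponent moves to $(c',t+1)$ for some $c'\in Z(f(c,u),t)$. The controller wins if every sequence of points taken from the successive boxes $\Bx(c,s(t))$ satisfies $\A$.

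If the controller applies $\pi$ to the sequence of centers, this sequence is an $\varepsilon$-run. Hence the controller wins, and all visited boxes lie in $X$. Keep only the positions and moves that occur in some play consistent with $\pi$. At each position, identify the inputs that give the same set $Z(f(c,u),t)$, and keep one representative. Since $X$ is bounded, the resulting game is finite. It has no dead ends, and the controller still wins it.

The losing plays are recognized by a nondeterministic B\"uchi automaton, which guesses a label in $L(\Bx(c,s(t)))$ at each step, simulates $\A$, and accepts if $F$ is visited infinitely often. So the winning condition is $\omega$-regular. By the B\"uchi--Landweber theorem \cite{BL}, the winner of a finite game with such a condition has a finite-memory winning strategy. Fix one.

\emph{Step 3: the certificate.} The modes are the reachable triples $m=(c,t,\text{memory state})$, and the edges are the opponent's possible moves. Memory is updated deterministically, so $|\Delta(m)|\le D(t)$. If the strategy plays $u$ in mode $m$, set
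\[
\mathbf u_{i,m}\equiv u_i,\qquad\B_{i,m}(x_i)=\frac{\|x_i-c_i\|}{s_i(t)},\qquad\B^+_{i,m}(x_i)=\frac{\|x_i-f_i(c,u_i)\|}{a_i(t)}.
\]
Assumption~\ref{ass:gain} gives (C1). The choice of $Z_0$ and \eqref{eq:cover} give (C2), and (C3) holds because the strategy wins. The number of paths with $k$ edges is at most $|M_0|\prod_{t<k}D(t)$, so the rate is at most the cost.
\end{proof}

\subsection{Computation of Schedules}
If the numbers $d_i$ could be fractional, constant schedules would approach the cost $H$. Rounding them up can waste almost one bit per state dimension, even when $H$ is tiny.

\subsubsection{Additive gains}
Here we round at random and use linearity to control the expected radii. Let $\sigma=1-\log e+\log\log e<0.087$.

\begin{theorem}\label{thm:sum}
Let Assumption~\ref{ass:gain} hold with additive gains $G$. For every robustly enforceable task,
\[
R^*\le\min\big\{(2\ln2)H(G),\ H(G)+\sigma n,\ n\log^+\varrho(G)\big\}.
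\]
\end{theorem}
\begin{proof}
Fix $r>0$ and put $\mu_i=\max\{1,(Gr)_i/r_i\}$ and $l_i=\lfloor\mu_i\rfloor$. Let $d_i(t)\in\{l_i,l_i+1\}$ be independent random variables with $\E[1/d_i(t)]=1/\mu_i$. By convexity, $-\log\zeta\le2(1-\zeta)$ on $[\frac12,1]$. Apply this to $\zeta=l_i/d_i(t)$ and take expectations. With $\zeta_i=l_i/\mu_i$, we obtain
\[
\E\log d_i(t)\le\log l_i+2(1-\zeta_i).
\]
Since $\log l_i\le2\ln l_i$ and $1-\zeta_i\le-\ln\zeta_i$, the right-hand side is at most $2\ln\mu_i$. It also equals $\log\mu_i+2(1-\zeta_i)+\log\zeta_i$, and the maximum of $2(1-\zeta)+\log\zeta$ over $\zeta>0$ is $\sigma$. Thus
\begin{equation}\label{eq:round}
\E\log d_i(t)\le\min\{(2\ln2)\log\mu_i,\ \log\mu_i+\sigma\}.
\end{equation}

Let $G'=G+\diag(\mu_i-(Gr)_i/r_i)$, so that $G'\ge G$ and $(G'r)_i=\mu_ir_i$. Define positive random vectors by
\[
s(0)=r,\qquad s_i(t+1)=(G's(t))_i/d_i(t).
\]
Since $d(t)$ is independent of $s(t)$, induction gives $\E s(t)=r$. By Markov's inequality applied to $\sum_is_i(T)/r_i$, we have $s(T)\le2Nr$ with probability at least $\frac12$. Given $\epsilon>0$, the law of large numbers shows that, for all large $T$,
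\[
\frac1T\sum_{t<T}\sum_in_i\log d_i(t)\le\sum_in_i\,\E\log d_i(0)+\epsilon
\]
with probability greater than $\frac12$. Take an outcome with both properties, multiply $d(T-1)$ by $2N$, and extend $(s(t),d(t))_{0\le t<T}$ periodically. This is a schedule, and the multiplication adds $n\log(2N)/T$ to its cost. Let $T\to\infty$ and $\epsilon\to0$, and minimize over $r$. Proposition~\ref{prop:sched} and \eqref{eq:round} give the first two bounds.

For the third, let $\lambda>\max\{1,\varrho(G)\}$ and choose $r>0$ with $Gr\le\lambda r$. Put $s(t)=\lambda^tr$ for $0\le t<T$, $d(t)=\one$ for $t<T-1$, and $d(T-1)=\lceil\lambda^T\rceil\one$. The cost of this schedule tends to $n\log\lambda$ as $T\to\infty$.
\end{proof}

\begin{remark}\label{rem:uniform}
The third bound can be far from optimal. Take scalar subsystems with $g_{12}=g_{21}=\lambda>1$, $g_{i,i-1}=1$ for $i\ge3$, and no other gains. Then $H(G)=2\log\lambda$, whereas $n\log\varrho(G)=N\log\lambda$.
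\end{remark}

\begin{remark}
Interpolation between the points $(1/l,\log l)$ also appears in the comparison of entropy with collision probability \cite{HT}. The number $\sigma$ is the constant in Gallager's bound on the redundancy of Huffman codes \cite{Gal}.
\end{remark}

\subsubsection{Max-type gains}
Consider the digraph with an edge $(i,j)$ whenever $\gamma_{ij}>0$. For a simple cycle $C$, possibly a loop, let $\gamma(C)$ be the product of its gains. For linear gains, the cyclic condition used in \cite{JSZ} reads $\gamma(C)<1$ for all $C$. A \emph{packing} is a possibly empty family of simple cycles, with repetitions allowed, in which each vertex $i$ lies on at most $n_i$ members.

\begin{theorem}\label{thm:max}
Let Assumption~\ref{ass:gain} hold with max-type gains. Then
\[
H(\Gamma)=\max_{\mathcal F\text{ a packing}}\ \sum_{C\in\mathcal F}\log\gamma(C).
\]
Every robustly enforceable task has $R^*\le H(\Gamma)+n$. If all nonzero gains are integer powers of two, then $R^*\le H(\Gamma)$.
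\end{theorem}
\begin{proof}
We use the duality between cycle packings and vertex weights that goes back to Gallai \cite{Gallai}. With $y_i=\log r_i$, problem \eqref{eq:H} is the linear program
\[
\min\sum_in_ih_i\quad\text{subject to}\quad h\ge0,\quad h_i+y_i-y_j\ge\log\gamma_{ij}\ \text{ for all edges }(i,j).
\]
Its dual maximizes $\sum\xi_{ij}\log\gamma_{ij}$ over circulations $\xi\ge0$ with $\sum_j\xi_{ij}\le n_i$. In the variables $y_i$ and $y_i+h_i$, each primal constraint bounds a difference of two variables. The constraint matrix is therefore totally unimodular, and the dual has an integral optimum. Integral feasible circulations are exactly the sums of the cycles of a packing, which proves the formula.

For a primal optimum, $s_i=2^{y_i}$ and $d_i=\lceil2^{h_i}\rceil\le2^{h_i+1}$ form a constant schedule of cost at most $H(\Gamma)+n$. If all $\log\gamma_{ij}$ are integers, the primal also has an integral optimum, and then the cost is $H(\Gamma)$. Apply Proposition~\ref{prop:sched}.
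\end{proof}

\section{Optimality of the Construction}
The certificates above use norms as barrier functions and constant local inputs. We now bound what can be gained from arbitrary Borel functions and arbitrary local feedback.

\subsection{A Lower Bound for All Certificates}
\begin{assumption}\label{ass:low}
All $n_i=1$, each $f_i(\cdot,u_i)$ is continuously differentiable, and a nonnegative matrix $\underline G=(\underline g_{ij})$ satisfies $|\partial f_i/\partial x_j|\ge\underline g_{ij}$ on $X\times U_i$. Moreover, $\underline g_{ii}=0$ whenever $f_i$ depends on $u_i$.
\end{assumption}
The last requirement is needed because a local controller may cancel the effect of its own state. For a certificate, define vectors $\ell_m,\ell_m^+\in\R^N_{\ge0}$ by $\ell_{i,m}=\vol P_{i,m}$ and $\ell^+_{i,m}=\vol P^+_{i,m}$. The latter are finite, since (C1) and (C2) give $\emptyset\ne P_m^+\subseteq X$.

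\begin{lemma}\label{lem:length}
Under Assumption~\ref{ass:low}, every certificate satisfies $\ell_m^+\ge\underline G\,\ell_m$ for all $m$.
\end{lemma}
\begin{proof}
Fix $i$ and let $J=\{j\mid\underline g_{ij}>0\}$. For $j\notin J$, freeze $x_j$ at a point of $P_{j,m}$. Either $x_i$ is frozen, and with it $u_i$, or $f_i$ does not depend on $u_i$. So the next state of subsystem $i$ is a $C^1$ function $\phi$ on $\prod_{j\in J}X_j$, and each of its partial derivatives has constant sign.

Choose nonempty compact sets $K_j\subseteq P_{j,m}$ for $j\in J$. Start at the corner of $\prod_{j\in J}K_j$ where $\phi$ is least, and move the coordinates one after another to the opposite ends of the sets $K_j$. The function $\phi$ increases along this path, so the legs have images in intervals with disjoint interiors. On leg $j$, the points with $x_j\in K_j$ belong to $P_m$. Their images lie in $P^+_{i,m}$ and have measure at least $\underline g_{ij}\vol K_j$. Hence $\ell^+_{i,m}\ge\sum_{j\in J}\underline g_{ij}\vol K_j$. Inner regularity of Lebesgue measure finishes the proof.
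\end{proof}

We count paths with a potential. Suppose that $\psi:M\to\R_{\ge0}$ is positive at some $m_0\in M_0$ and that
\begin{equation}\label{eq:pot}
\sum_{m'\in\Delta(m)}\psi(m')\ge\Lambda\,\psi(m)\qquad\text{whenever }\psi(m)>0.
\end{equation}
Then $\mathcal N_T\max\psi\ge\Lambda^T\psi(m_0)$ by induction, so $R(\Cert)\ge\log\Lambda$. When $m$ is fixed and $\ell^+_{i,m}>0$, we use the overlaps
\begin{equation}\label{eq:z}
z_{i,m'}=\frac{\vol(P_{i,m'}\cap P^+_{i,m})}{\ell^+_{i,m}}\in[0,1],
\end{equation}
which satisfy $\ell_{i,m'}\ge z_{i,m'}\,\ell^+_{i,m}$.

\begin{theorem}\label{thm:low}
Let Assumption~\ref{ass:low} hold and let $X_0$ have nonempty interior. Then every certificate has $R(\Cert)\ge H(\underline G)$, and hence at least $2^{H(\underline G)}$ modes.
\end{theorem}
\begin{proof}
Write $H=H(\underline G)$ and assume $H>0$. Let $J_0$ index the nonzero rows of $\underline G$. For $y\in\R^N$ and $\theta\in[0,1]^{J_0}$, put
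\[
\Phi(y,\theta)=\sum_{i\in J_0}\theta_i\Big(\log\sum_j\underline g_{ij}2^{y_j}-y_i\Big).
\]
Then $H=\inf_y\max_\theta\Phi$. The function $\Phi$ is continuous, convex in $y$, and linear in $\theta$, and $\theta$ ranges over a compact convex set. By the minimax theorem \cite{Sion}, there is a single $\theta$ with $\Phi(y,\theta)\ge H$ for all $y$. With $J=\{i\mid\theta_i>0\}$, this means
\begin{equation}\label{eq:dual}
\prod_{i\in J}(\underline G\ell)_i^{\theta_i}\ge2^H\prod_{i\in J}\ell_i^{\theta_i}
\end{equation}
for all $\ell>0$, and by continuity for all $\ell\ge0$.

Define $\psi(m)=\prod_{i\in J}\ell_{i,m}^{\theta_i}$. By (C2), some initial mode has $\vol P_m>0$, so $\psi$ is positive there. Fix $m$ with $\psi(m)>0$. By Lemma~\ref{lem:length} and \eqref{eq:dual}, $\ell^+_{i,m}>0$ for all $i\in J$. Project the covering of $P_m^+$ in (C2) onto the coordinates in $J$ and compare volumes. This gives $\sum_{m'\in\Delta(m)}\prod_{i\in J}z_{i,m'}\ge1$. Since $z^{\theta_i}\ge z$ on $[0,1]$, we obtain
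\[
\sum_{m'\in\Delta(m)}\psi(m')\ge\prod_{i\in J}(\ell^+_{i,m})^{\theta_i}\sum_{m'\in\Delta(m)}\prod_{i\in J}z_{i,m'}\ge\prod_{i\in J}(\underline G\ell_m)_i^{\theta_i}\ge2^H\psi(m).
\]
This is \eqref{eq:pot} with $\Lambda=2^H$. The bound on the number of modes follows from \eqref{eq:size}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:low} remains true if each local controller has a finite private memory on which its barrier functions may depend. One projects the local sets onto $x_i$ and, in Lemma~\ref{lem:length}, freezes the memory together with $x_i$. It also holds for linear networks with all $n_i=d$ and blocks $A_{ij}$, where $\underline g_{ij}=|\det A_{ij}|^{1/d}$ and the diagonal entries of actuated subsystems are set to zero. In that case, take $\ell_{i,m}=(\vol P_{i,m})^{1/d}$, replace Lemma~\ref{lem:length} by the Brunn--Minkowski inequality, and use the potential $\psi^d$.
\end{remark}

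\subsection{Linear Networks}
Consider scalar subsystems
\begin{equation}\label{eq:lin}
x_i(k+1)=\sum_ja_{ij}x_j(k)+b_iu_i(k),\qquad U_i=\R,\quad b_i\in\{0,1\}.
\end{equation}
Their \emph{gain matrix} $G$ has entries $g_{ij}=|a_{ij}|$, except that $g_{ii}=0$ when $b_i=1$. The next theorem is our main answer to Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:lin} and a robustly enforceable task whose initial set has nonempty interior. Then
\begin{equation}\label{eq:main}
H(G)\le R^*\le\min\{(2\ln2)H(G),\ H(G)+\sigma N\}.
\end{equation}
In particular, $R^*=0$ if and only if $\varrho(G)\le1$. If all row and column sums of $G$ equal $\varrho$, then $R^*=H(G)=N\log^+\varrho$. No constant smaller than $2\ln2$ makes \eqref{eq:main} true for all such networks and tasks.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:low} with $\underline G=G$. For the upper bound, substitute $u_i=v_i-a_{ii}x_i$ in each actuated subsystem. This invertible local change of input preserves robust enforceability and maps certificates to certificates with the same graph. After it, Assumption~\ref{ass:gain} holds with gains $G$, so Theorem~\ref{thm:sum} applies. The next two claims follow from Lemma~\ref{lem:H} and the third bound of Theorem~\ref{thm:sum}. It remains to prove that $2\ln2$ is optimal.

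\emph{The network.} Fix an even $\nu\ge2$ and index the subsystems by $0,\dots,\nu$. Let $p=2(1-2^{-1/\nu})\in(0,1)$, and let $\lambda>1$ be close to $1$. Consider the unactuated network
\[
x_i(k+1)=\lambda\Big(p\,x_0(k)+\frac{1-p}{\nu}\sum_{j=1}^\nu(-1)^jx_j(k)\Big),\qquad i=0,\dots,\nu.
\]
Its only nonzero eigenvalue is $\lambda p<1$. So the task of staying in a sufficiently large cube from $X_0=[-1,1]^{\nu+1}$ is robustly enforceable. Every row of $G$ equals $\lambda(p,\frac{1-p}\nu,\dots,\frac{1-p}\nu)$, so $\varrho(G)=\lambda$ and $H(G)>0$. The vector with $r_0=1-(1-\lambda^{-1})/p\in(0,1)$ and $r_1=\dots=r_\nu=1$ satisfies $Gr=\one$. Therefore
\begin{equation}\label{eq:Hsmall}
0<H(G)\le-\log\Big(1-\frac{1-\lambda^{-1}}{p}\Big).
\end{equation}

\emph{Every certificate has rate at least $\nu\log\lambda$.} Put
\[
\omega_m=p\,\ell_{0,m}+\frac{1-p}\nu\sum_{j=1}^\nu\ell_{j,m},\qquad\psi(m)=\omega_m^\nu,\qquad w(z)=(1-p+pz)^\nu .
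\]
The potential $\psi$ is positive at some initial mode. Fix $m$ with $\omega_m>0$. Lemma~\ref{lem:length} gives $\ell^+_{i,m}\ge\lambda\omega_m$ for all $i$. For $m'\in\Delta(m)$, let $\bar z\le1$ be the mean of the overlaps $z_{1,m'},\dots,z_{\nu,m'}$ in \eqref{eq:z}. Then
\[
\omega_{m'}\ge\lambda\omega_m\big(pz_{0,m'}+(1-p)\bar z\big)\ge\lambda\omega_m\,(1-p+pz_{0,m'})\,\bar z .
\]
By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:psi}
\psi(m')\ge\lambda^\nu\psi(m)\;w(z_{0,m'})\prod_{j=1}^\nu z_{j,m'}.
\end{equation}

The function $w(z)-z$ is convex. It vanishes at $1$ and, by the choice of $p$, at $\frac12$. Hence it is nonnegative on $[0,\frac12]$, and $q\,w(1/q)\ge1$ for every \emph{integer} $q\ge1$.

Now take $y\in\prod_{j\ge1}P^+_{j,m}$, and consider the successors $m'$ with $y\in\prod_{j\ge1}P_{j,m'}$. Let $q$ be their number. By (C2), their sets $P_{0,m'}$ cover $P^+_{0,m}$, so their overlaps $z_{0,m'}$ sum to at least $1$. Since $w$ is convex and increasing, their values $w(z_{0,m'})$ sum to at least $q\,w(1/q)\ge1$. Averaging over $y$ yields
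\[
\sum_{m'\in\Delta(m)}w(z_{0,m'})\prod_{j=1}^\nu z_{j,m'}\ge1 .
\]
Together with \eqref{eq:psi}, this is \eqref{eq:pot} with $\Lambda=\lambda^\nu$.

\emph{The ratio.} From $R^*\ge\nu\log\lambda$ and \eqref{eq:Hsmall},
\[
\liminf_{\lambda\downarrow1}\frac{R^*}{H(G)}\ge\nu p=2\nu(1-2^{-1/\nu}),
\]
and the right-hand side tends to $2\ln2$ as $\nu\to\infty$.
\end{proof}

The bounds in \eqref{eq:main} do not depend on the specification or on the signs of the $a_{ij}$. The lower bound also shows that the cycle packing of Theorem~\ref{thm:max} cannot be improved from the gains alone.

\begin{corollary}
Fix max-type gains with all $n_i=1$ and all $\gamma_{ii}\le1$. The supremum of $R^*$, over the networks satisfying Assumption~\ref{ass:gain} with these gains and over their robustly enforceable tasks, lies between $H(\Gamma)$ and $H(\Gamma)+N$. If the nonzero gains are integer powers of two, it equals the maximum of $\sum_C\log\gamma(C)$ over families of vertex-disjoint cycles.
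\end{corollary}
\begin{proof}
The upper bounds are in Theorem~\ref{thm:max}. Take an optimal packing, which we may assume has no loops. Set $f_i=\gamma_{ij}x_j+u_i$ if $(i,j)$ is one of its edges, and $f_i=u_i$ if $i$ is on none of its cycles, with $U_i=\R$. A centralized policy can send any state to $0$ in one step, so staying in $[-2,2]^N$ from $[-1,1]^N$ is robustly enforceable. The gain matrix of this network satisfies $\prod_{i\in C}(Gr)_i/r_i=\gamma(C)$ for each packed cycle $C$ and all $r>0$. Thus $R^*\ge H(G)\ge H(\Gamma)$.
\end{proof}

\subsection{The Number of Modes}
The certificates of Proposition~\ref{prop:sched} may have far more than $2^{R^*}$ modes. For the basic task of keeping the state bounded, we can also estimate the least number of modes. We use Gurvits' inequality \cite{Gur}: every nonnegative $N\times N$ matrix $B$ satisfies
\begin{equation}\label{eq:gur}
\inf_{r>0}\prod_i\frac{(Br)_i}{r_i}\le\frac{N^N}{N!}\per B\le e^N\per B.
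\end{equation}

\begin{theorem}\label{thm:per}
Consider \eqref{eq:lin} with all $b_i=1$, and let $X_0$ be bounded with nonempty interior. Let $K^*$ be the least number of modes of a certificate for staying in $X$, minimized over compact boxes $X\supseteq X_0$. Then
\[
2^{-N}\per(I+G)\le2^{H(G)}\le K^*\le e^N\per(I+G).
\]
If all row and column sums of $G$ equal $\varrho\ge1$, then $\varrho^N\le K^*\le\lceil\varrho\rceil^N$.
\end{theorem}
\begin{proof}
The permanent of a nonnegative matrix is invariant under positive diagonal similarity and is at most the product of the row sums. So, for every $r>0$,
\[
\per(I+G)\le\prod_i\Big(1+\frac{(Gr)_i}{r_i}\Big)\le2^N\prod_i\max\Big\{1,\frac{(Gr)_i}{r_i}\Big\}.
\]
This gives the first inequality, and Theorem~\ref{thm:low} gives the second.

For the third, fix $r>0$ and let $d_i=\max\{1,\lceil(Gr)_i/r_i\rceil\}\le1+(Gr)_i/r_i$. Scale $r$ so that $X=\prod_i[-d_ir_i,d_ir_i]$ contains $X_0$, and tile $X$ by $\prod_id_i$ boxes $\Bx(c,r)$. Use these boxes as the sets $P_m$, with $P_m^+=X$, $\Delta(m)=M_0=M$, and
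\[
\mathbf u_{i,m}(x_i)=-a_{ii}x_i-\sum_{j\ne i}a_{ij}c_j.
\]
On $P_m$, the next state of subsystem $i$ has modulus at most $(Gr)_i\le d_ir_i$, so this is a certificate. Thus $K^*\le\prod_i((I+G)r)_i/r_i$ for all $r>0$, and \eqref{eq:gur} applies. The last claim follows from Lemma~\ref{lem:H} and the choice of $r$ proportional to $\one$.
\end{proof}

\section{Case Studies}
\subsection{A Contracting Linear Network}
Let $N\ge8$ be a power of two, and let $W$ be a Hadamard matrix, so that its entries are $\pm1$ and $W^\top W=NI$. Consider \eqref{eq:lin} with $(a_{ij})=W/(2\sqrt N)$, all $b_i=1$, and $X_0=[-1,1]^N$. With zero input, the Euclidean norm is halved at each step. Hence $\sum_ix_i^2$ is a barrier function, and it has the additive form used in dissipativity-based composition.

On the other hand, all row and column sums of $G$ equal $(N-1)/(2\sqrt N)>1$. Theorem~\ref{thm:per} gives
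\[
K^*=N^{(1/2+o(1))N}.
\]
Thus one sum of local functions can certify a property for which superexponentially many maxima of local functions are necessary, even with free choice of the local controllers.

\subsection{Controlled Kuramoto Oscillators}
We take the oscillator model used in \cite{JSZ}, with unrestricted inputs and a variable coupling $\beta>0$:
\[
x_i(k+1)=x_i(k)+\tau\Omega_i+\frac\beta N\sum_{j=1}^N\sin(x_j(k)-x_i(k))+u_i(k).
\]
The task is to stay in $X=[\frac{5\pi}{12},\frac{7\pi}{12}]^N$, starting in the Euclidean ball of radius $\frac\pi{24}$ around $x^*=\frac\pi2\one$. It is robustly enforceable, since a centralized policy reaches $x^*$ in one step.

Put $\chi=\cos\frac\pi6$ and $\beta_N=\beta(N-1)/N$. On $X$, the off-diagonal partial derivatives lie in $[\chi\beta/N,\beta/N]$. After the substitution $u_i=v_i-(1-\beta_N)x_i$, the diagonal ones lie in $[0,(1-\chi)\beta_N]$. Theorems~\ref{thm:sum} and~\ref{thm:low}, together with Lemma~\ref{lem:H}, give
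\[
N\log^+(\chi\beta_N)\le R^*\le N\log^+\big((2-\chi)\beta_N\big).
\]
For the coupling $\beta=0.2$ of \cite{JSZ}, the optimal rate is zero. For $\beta=1.5$ and $N=10^4$, it lies between $3700$ and $7700$ bits per step, and every certificate has more than $2^{3700}$ modes.

This cost comes from the form of the certificate. Indeed, apply the stationary decentralized policy $u_i=-\tau\Omega_i-(1-\frac\beta2)(x_i-\frac\pi2)$. The closed loop fixes $x^*$. Its Jacobian on $X$ is $\frac\beta2I-\frac\beta NV(x)$, where $V(x)$ is a symmetric graph Laplacian with weights in $[0,1]$ and hence with spectrum in $[0,N]$. For $\beta<2$, the closed loop therefore contracts Euclidean distances on $X$. So $\sum_i(x_i-\frac\pi2)^2$ is a barrier function that solves the task without switching.

\section{Conclusion}
We quantified how much switching can replace the small-gain condition when local barrier functions are composed by a maximum. For scalar linear networks with unconstrained inputs, and for robustly enforceable tasks whose initial sets have nonempty interior, the optimal rate lies between $H(G)$ and $(2\ln2)H(G)$, and both constants are sharp. The upper bound holds for nonlinear networks with additive Lipschitz gains, and for max-type gains $H$ is a cycle-packing number. The lower bounds concern certificates built from product sets. They do not apply to all controllers, and they do not rule out a short symbolic description of a large set of modes. We have not determined the exact value of $R^*$ for every $G$, nor matching bounds for general multidimensional subsystems.

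\end{document}
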